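# Export Diversification with Lumpy Plants: Exact Reformulations of Linear and Polylogarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Massol and Banal-Estañol (2014) model resource-based industrialization as a mean-variance portfolio problem with concave plant costs and bounded plant sizes. With $m$ goods and an endowment worth $N$ plants, their reformulation has of the order of $N^m$ end nodes, and exponentially many if some range of sizes is narrow. We give an exact reformulation for all ranges, assuming positive risk aversion and a positive definite covariance matrix. It has $O(N)$ end nodes, with a constant that depends only on $m$, on a condition number and on the narrowness of the ranges. For almost every vector of plant capacities it has $O((\log N)^{2m+2})$ end nodes, with a constant that also depends on that vector. For deterministic methods that evaluate costs and solve end nodes, the linear bound is optimal in the worst case over capacities. If the covariance matrix may be singular, the optimal order is $N^{m-1}$.

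**Keywords:** mean-variance portfolio model; economies of scale; mixed-integer nonlinear programming; parametric integer programming; discrepancy.

## 1. Introduction

A country that processes its natural resource before exporting it must decide how many plants to build in each industry, and how large they should be. Economies of scale favor a few large plants, whereas price risk favors a spread over several goods. Massol and Banal-Estañol (2014), hereafter MB, express this trade-off as a non-convex mixed-integer program (P0).

Their main result, Proposition 2, identifies the cheapest plants for a given flow when the largest feasible plant is at least twice the smallest. It yields a reformulation (P1), which they evaluate by counting *end nodes*: the continuous problems left once all discrete variables are fixed. Let $m$ be the number of goods, and let $N$ be the endowment divided by the smallest of the maximum plant sizes. Then (P1) has of the order of $N^m$ end nodes. The count is exponential in $N$ if a single good violates the condition on sizes.

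Our first contribution is an exact reformulation that needs neither that condition nor differentiable costs. Within one industry, the extension follows from classical majorization. The new step works *across* industries. With positive risk aversion and a positive definite covariance matrix, the optimal plant counts lie near the solution paths of a bounded number of one-parameter convex integer programs. These programs involve a cost function only through the cost of a full-size plant.

Our second contribution bounds the size of this reformulation. Fix $m$, the conditioning of the risk term and the narrowness of the ranges. Then $O(N)$ end nodes suffice, so the exponent no longer grows with the number of goods. For almost every fixed vector of capacities, $O((\log N)^{2m+2})$ end nodes suffice. Both bounds are uniform in the expected revenues, the risk aversion and the concave costs.

Our third contribution is a matching lower bound. In the worst case, any deterministic method that evaluates costs and solves end nodes needs $\Omega(N)$ such operations, even under the hypotheses of MB. With singular covariance matrices it needs $\Omega(N^{m-1})$.

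Section 2 reviews earlier work. Section 3 presents the reformulation and its size, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2. Background

### 2.1 Concave costs and integer decisions

Allocating a flow among capacitated suppliers with concave costs is NP-hard even without a risk term, although it admits an approximation scheme (Burke et al., 2008). More is possible in fixed dimension. Convex mixed-integer quadratic programs can then be solved in polynomial time (Del Pia, 2023), and recent work treats indefinite quadratic objectives (Ari and Hildebrand, 2026; Del Pia, 2026). These results are suited to piecewise linear or quadratic costs. Other concave costs can be replaced by piecewise linear ones (Magnanti and Stratila, 2006), at the price of exactness.

A purely concave objective can be minimized by listing the vertices of the integer hull, which are few in fixed dimension (Hayes and Larman, 1983; Cook et al., 1992). This fails for (P0), because the convex risk term draws the optimum away from the vertices. We know of no exact reformulation of (P0) for general concave costs with the bounds obtained here.

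### 2.2 Parametric integer programs

Carstensen (1983) bounds the number of breakpoints of parametric linear problems through the magnitude of their integer coefficients. Beier et al. (2023) bound the expected number of Pareto optima under random perturbations by a polynomial in the range of the variables. We count the breakpoints of a strictly convex quadratic program in fixed dimension, with arbitrary real coefficients.

Our proofs use several known devices:

- exchanges between two optimal solutions, as in proximity theorems (Granot and Skorin-Kapov, 1990);
- midpoints of lattice points of equal parity (Doignon, 1973);
- dyadic grouping of slacks (Hayes and Larman, 1983);
- Goemans' lemma on geometric sequences of integer combinations (see Radzik, 1998);
- the Erdős–Turán inequality, and its averaging in metric discrepancy theory (Schmidt, 1964; Kuipers and Niederreiter, 1974).

## 3. Model

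### 3.1 General setup

A resource flow $P>0$ is shared among $m\ge2$ goods. A plant for good $i$ processes a flow in $[L_i,U_i]$, where $0<L_i\le U_i$. MB write $PROD$, $\underline Q_i$ and $\overline Q_i$ for these data. The range is *wide* if $2L_i\le U_i$, and *narrow* otherwise. A plant of size $U_i$ is *full*, and $u=(U_1,\dots,U_m)$ is the vector of *capacities*.

Throughout, the plant cost $c_i$ is concave on $[0,U_i]$ and continuous on $[L_i,U_i]$, with $c_i(0)=0$. Fixed charges and kinks are allowed. Concavity must include the origin, as it does in the proof of MB, where it provides subadditivity.

Let $\overline R$ be the vector of expected unit revenues, $\Phi$ their covariance matrix and $\lambda>0$ the risk aversion. Let $q_{ij}$ be the flow of plant $j\le\lfloor P/L_i\rfloor$ of good $i$, and let $q_i=\sum_jq_{ij}$.

**Problem (P0):**

$$\max\ \overline R^{T}q-\sum_{i,j}c_i(q_{ij})-\frac\lambda2q^T\Phi q\qquad\text{s.t.}\quad\sum_iq_i=P,\quad q_{ij}\in\{0\}\cup[L_i,U_i].$$

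We call the negative of the objective the *loss*. Put

$$N=\max\{2,\lceil P/\min_iU_i\rceil\},\qquad A=\tfrac\lambda2\,(U_i\Phi_{ij}U_j)_{i,j}.$$

When $\Phi$ is positive definite, $\kappa$ denotes an upper bound on the ratio of the largest to the smallest eigenvalue of $A$. This ratio does not depend on $\lambda$ or $P$.

Narrowness is measured by $\beta=\max_i\beta_i$, where $\beta_i=\lceil L_i/(U_i-L_i)\rceil$ if $L_i<U_i$, and $\beta_i=0$ otherwise. A wide range has $\beta_i=1$.

### 3.2 Processing technologies with arbitrary ranges

We start with a single good.

**Proposition 1:** *Let $q_i>0$, $k=\lceil q_i/U_i\rceil$ and $d=kU_i-q_i$. The flow $q_i$ can be processed if and only if $kL_i\le q_i$. In that case, a cost-minimizing configuration has:*

- *if $d=0$: $k$ full plants;*
- *if $d>0$: $k-b-1$ full plants, $b$ plants of size $L_i$, and one plant of size $U_i-d+b(U_i-L_i)\in[L_i,U_i)$, where $b=\lceil d/(U_i-L_i)\rceil-1\le\beta_i$.*

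For a wide range, $b$ is 0 or 1. These are the two cases of Proposition 2 in MB.

Proposition 1 lets us describe a configuration by a vector $n\in\mathbb Z_+^m$ counting full plants, together with a *pattern* $\tau$ of additional plants. For each good with $L_i<U_i$, the pattern specifies either:

- $b$ plants of size $L_i$, with $0\le b\le\beta_i+1$; or
- $b$ plants of size $L_i$, with $0\le b\le\beta_i$, and one *adjustable* plant with a size in $[L_i,U_i]$.

A good with $L_i=U_i$ has no additional plant. There are at most $(2\beta+3)^m$ patterns.

Let $U_ir_i$ be the flow of the additional plants of good $i$, and let $\gamma_i(r_i)$ be their cost. The vector $r$ ranges over a box $B_\tau$ whose sides have lengths between 0 and 1. With $x=n+r$, we have $q_i=U_ix_i$. The loss equals $F(x)+H_\tau(r)$, where

$$F(x)=x^TAx+\sum_i\big(c_i(U_i)-\overline R_iU_i\big)x_i,\qquad H_\tau(r)=\sum_i\big(\gamma_i(r_i)-c_i(U_i)r_i\big).$$

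The function $H_\tau$ is separable and concave. The *end node* $(\tau,n)$ is the continuous problem

$$\min\ F(n+r)+H_\tau(r)\qquad\text{s.t.}\quad r\in B_\tau,\quad u\cdot(n+r)=P.\tag{1}$$

It has at most $m$ variables and the same form as an end node of (P1).

Let $Z_\tau$ be the set of $n\in\mathbb Z^m_+$ for which (1) is feasible. Membership means that $u\cdot n$ lies in a closed interval of length at most $\sum_iU_i$. Moreover, $Z_\tau\subseteq[0,N]^m$. Fixing all coordinates but one of largest capacity gives

$$|Z_\tau|\le(m+1)(N+1)^{m-1}.\tag{2}$$

Discarding infeasible nodes thus lowers the exponent from $m$ to $m-1$. To go further, we use the risk term.

### 3.3 A reformulation with few end nodes

For the rest of Section 3, $\Phi$ is positive definite. Let $r^\tau$ be the center of $B_\tau$. For each parity vector $e\in\{0,1\}^m$, put $Z_{\tau,e}=Z_\tau\cap(e+2\mathbb Z^m)$. Consider the convex integer program

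$$\min\ F(n+r^\tau)-\theta\,u\cdot n\qquad\text{s.t.}\quad n\in Z_{\tau,e},\tag{3}$$

where $\theta\in\mathbb R$ acts as a shadow price of the resource.

An *anchor set* for $(\tau,e)$ is a subset of $Z_{\tau,e}$ with three properties:

- each member solves (3) for some $\theta$;
- the members have distinct values of $u\cdot n$;
- for every $\theta$, some member solves (3), unless $Z_{\tau,e}$ is empty.

Anchor sets exist. Indeed, two solutions of (3) with the same $u\cdot n$ have the same $F(n+r^\tau)$, so one of them can be dropped.

Choose an anchor set for each $(\tau,e)$. Let $\mathcal L$ be the list of all pairs $(\tau,n)$ such that, for some $e$, the vector $n$ belongs to $Z_{\tau,e}$ and is within Euclidean distance $3\sqrt{m\kappa}$ of an anchor for $(\tau,e)$.

**Problem (P\*):** solve the end nodes in $\mathcal L$ and keep the best solution.

**Proposition 2:** *Suppose that $\Phi$ is positive definite. Then (P0) has a global solution if and only if $\mathcal L\neq\emptyset$. In that case, every solution of (P\*) solves (P0), and every optimal vector $q$ of (P0) is attained by a solution of (P\*).*

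The existence result of MB (their Proposition 3) requires a good with a wide range. Proposition 2 has no such requirement. Also, $\mathcal L$ depends on the costs only through the $m$ numbers $c_i(U_i)$. One list therefore serves all cost curves with the same full-plant costs.

**Corollary 1:** *Suppose that $\Phi$ is positive definite, and fix $m$, $\beta$ and a rational $\kappa$. If the numerical data and the numbers $c_i(U_i)$ are rational, then $\mathcal L$ can be built in time $1+|\mathcal L|$ times a polynomial in their binary length.*

### 3.4 Size of the reformulation

The next proposition is our main result.

**Proposition 3:** *Suppose that $\Phi$ is positive definite. There is a constant $C$, depending only on $m$, $\kappa$ and $\beta$, for which the following statements hold.*

*(i) For all capacities, $|\mathcal L|\le CN$.*

*(ii) For every $u$ outside a Lebesgue-null subset of $(0,\infty)^m$ that depends only on $m$,*
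$$|\mathcal L|\le C'(\log N)^{2m+2},$$
*where $C'$ depends only on $u$, $\kappa$ and $\beta$.*

*(iii) If all capacities are integer multiples of some $\omega>0$, then $|\mathcal L|\le C\sum_iU_i/\omega$, whatever the endowment.*

Part (i) improves the order of (2) when $m\ge3$, and part (ii) does so for all $m\ge2$. Table 1 compares the two reformulations.

**Table 1. Growth of the number of end nodes with the endowment**

| Ranges | Capacities | Problem (P1) | Problem (P\*) |
|---|---|---|---|
| all wide | arbitrary | $\Theta(N^m)$ | $O(N)$ |
| all wide | almost every $u$ | $\Theta(N^m)$ | $O((\log N)^{2m+2})$ |
| all wide | commensurable | $\Theta(N^m)$ | $O(1)$ |
| some narrow | each case above | $2^{\Theta(N)}$ | as above |

Note: the technology and a positive definite $\Phi$ are fixed. In (P1), a good with a wide range contributes a factor $4\lceil P/U_i\rceil$, and a good with a narrow range a factor $2^{\lfloor P/L_i\rfloor}$.

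## 4. Appraisal of the bounds

### 4.1 Methodology

An adaptive method might hope to solve fewer nodes than a fixed list. We therefore define a *node-based method* as a deterministic procedure that knows all data except the cost functions and must return an optimal configuration. It may make two kinds of queries:

- ask for the value and any derivatives of some $c_i$ at one point;
- ask for the optimal value and all optimal solutions of one end node (1).

All other computation is free. Solving (P\*) is such a method, with $m+|\mathcal L|$ queries.

### 4.2 Results

**Proposition 4:** *Let $m,N\ge2$, and consider any node-based method that is correct for all smooth, increasing, strictly concave costs. There are instances with such costs, with $P=N$, $\min_iU_i=1$ and $2L_i=U_i\le5/4$, on which the method makes at least:*

*(i) $(N-2)/(m2^{m-1})$ queries, where $\Phi$ is positive definite and $\kappa$ is bounded by a function of $m$;*

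*(ii) $\big(\binom{N+m-2}{m-1}-2\big)/(m2^{m-1})$ queries, where $\Phi$ has rank one.*

Part (i) shows that Proposition 3(i) has the optimal order among bounds that are uniform in the capacities. The capacities in the hard instances depend on $N$, so there is no conflict with parts (ii) and (iii) of Proposition 3. Part (ii) shows that, if $\Phi$ may be singular, the order $N^{m-1}$ in (2) is optimal.

## 5. Concluding remarks

MB simplify the diversification problem by optimizing within each industry in advance. When the covariance matrix is positive definite, most combinations of plant counts across industries can also be excluded in advance, without knowing the shape of the concave cost curves. The remaining list is at most linear in the endowment, and polylogarithmic for almost all capacities.

These results concern growth in the endowment. The constant $C$ is at least exponential in $m$, and our proof gives it a factor $(2\beta+3)^m\kappa^{1+m/2}$. Each end node is still a non-convex problem. We have run no numerical experiments and claim no speed-up on the natural gas data of MB. Reducing the constant and finding the best power of $\log N$ remain open.

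## Appendix A – Mathematical Proofs

We write $|\cdot|_2$ and $|\cdot|_\infty$ for the usual norms. When $A$ is positive definite, we put $\langle v,w\rangle=v^TAw$ and $\|v\|^2=\langle v,v\rangle$. If $\nu_-$ and $\nu_+$ are the extreme eigenvalues of $A$, then $\nu_+\le\kappa\nu_-$ and

$$\sqrt{\nu_-}\,|v|_\infty\le\sqrt{\nu_-}\,|v|_2\le\|v\|\le\sqrt{m\nu_+}\,|v|_\infty .$$

### Proof of Proposition 1

We drop the index $i$. For a fixed number of plants, the extremal vector below is due to Kemperman (see Marshall et al., 2011, Chapter 5).

Every configuration has at least $k$ plants, so $kL\le q$ is necessary. Suppose that it holds. Then $d\le k(U-L)$. If $d>0$, this gives $L<U$ and $b+1\le k$. Since $b(U-L)<d\le(b+1)(U-L)$, the proposed configuration is feasible. Since $d<U$, we have $b\le\lceil U/(U-L)\rceil-1=\lceil L/(U-L)\rceil$.

In any configuration and for any $j\le k$, the $j$ largest plants process at most

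$$\min\{jU,\ q-(k-j)L\}.$$

The proposed configuration attains the first term as long as its $j$ largest plants are full, and the second term afterwards. Its $k$ plants process all of $q$. After padding with zeros, it therefore majorizes every configuration.

By the Hardy–Littlewood–Pólya theorem, every configuration is then its image under a doubly stochastic matrix. Jensen's inequality on $[0,U]$ and $c(0)=0$ show that the proposed configuration has minimum cost. *Q.E.D.*

### Proof of Proposition 2

Every feasible point of an end node is feasible for (P0), with the same loss. The feasible set of (P0) is compact and the loss is continuous on it. So (P0) has a solution whenever it is feasible. It remains to show that any optimal vector $q$ is attained, with optimal loss, in a node of $\mathcal L$.

**STEP #1 (a shadow price).** Process each $q_i>0$ as in Proposition 1. Describe the result by $(\tau,n,r)$, treating a plant as adjustable only if its size lies strictly between its bounds. Let $J$ be the set of goods with an adjustable plant, and put $x=n+r$.

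For $i\in J$, the coordinate $r_i$ is interior to its side of $B_\tau$. The other sides are single points. By concavity, there is a vector $\mu$ such that

$$H_\tau(r+d)\le H_\tau(r)+\mu\cdot d\qquad\text{whenever }r+d\in B_\tau.$$

If $d$ is supported on $J$ and $u\cdot d=0$, then $r+td$ is feasible in (1) for small $t$ of either sign. Optimality gives $(\nabla F(x)+\mu)\cdot d=0$. Hence there is a $\theta$ with

$$\partial_iF(x)+\mu_i=\theta U_i\qquad(i\in J).\tag{4}$$

If $J$ is empty, take $\theta=0$.

**STEP #2 (moving halfway to an anchor).** Let $e$ be the parity vector of $n$, and let $a$ be an anchor solving (3) for this $\theta$. Then $v=(a-n)/2$ is integral. Comparing $a$ with $n$ in (3) gives

$$\big(\nabla F(n+r^\tau)-\theta u\big)\cdot v\le-2\|v\|^2.\tag{5}$$

Choose $r'\in B_\tau$ with $u\cdot(a+r')=P$, and put $d=(r'-r)/2$. The point $r+d$ is feasible for the node $(\tau,n+v)$. The vector $d$ is supported on $J$, and $u\cdot d=-u\cdot v$. Global optimality and (4) give

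$$0\le\nabla F(x)\cdot(v+d)+\|v+d\|^2+\mu\cdot d=\big(\nabla F(x)-\theta u\big)\cdot v+\|v+d\|^2.$$

Substituting $\nabla F(x)=\nabla F(n+r^\tau)+2A(r-r^\tau)$ and using (5), we obtain

$$\|v\|^2\le2\langle r+d-r^\tau,v\rangle+\|d\|^2.$$

The coordinates of $r+d-r^\tau$ and of $d$ have absolute value at most $1/2$. Both vectors thus have norm at most $D=\frac12\sqrt{m\nu_+}$. It follows that $\|v\|\le(1+\sqrt2)D$, so

$$|a-n|_2\le(1+\sqrt2)\sqrt{m\kappa}.$$

Hence $(\tau,n)\in\mathcal L$. *Q.E.D.*

### Proof of Corollary 1

We apply the method of Eisner and Severance (1976) to each nonempty $Z_{\tau,e}$.

Minimize $u\cdot n$, breaking ties by minimizing $F(n+r^\tau)$. This gives a solution of (3) for all sufficiently negative $\theta$. Maximizing $u\cdot n$ in the same way gives a solution for all sufficiently large $\theta$. If the two values of $u\cdot n$ agree, one point is an anchor set.

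Otherwise, keep the points found sorted by $u\cdot n$. For two consecutive points, solve (3) at the value of $\theta$ where they tie. A strictly better point has its value of $u\cdot n$ strictly between theirs, and we insert it. If there is none, the two points solve (3) on the whole parameter interval between them, because the optimal value is concave in $\theta$. Each call thus adds an anchor or closes a gap.

Since anchors belong to $\mathcal L$, there are $O(1+|\mathcal L|)$ calls in total. After the substitution $n=e+2z$, each call minimizes a rational convex quadratic function over the integer points of a rational polyhedron in dimension $m$. Its data have polynomial length, since $\theta$ is determined by two integer points of $[0,N]^m$. For fixed $m$, such a problem is solved exactly, or found infeasible, in polynomial time (Del Pia, 2023).

Finally, a bounded number of neighbors must be tested for each anchor. *Q.E.D.*

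### Proof of Proposition 3

There are at most $2^m(2\beta+3)^m$ pairs $(\tau,e)$. Each anchor contributes at most $(6\sqrt{m\kappa}+1)^m$ nodes. It is therefore enough to bound the size of one anchor set.

Substitute $n=e+2z$ and put $g(z)=\frac14F(e+2z+r^\tau)$, so that

$$g(z+y)=g(z)+\nabla g(z)\cdot y+\|y\|^2.$$

The feasible set of (3) becomes

$$Z=\{z\in\mathbb Z_+^m:\ \alpha\le u\cdot z\le\alpha'\}\subseteq[0,N]^m,\qquad\text{with }\alpha'-\alpha\le\sum_iU_i.$$

Each anchor minimizes $g(z)-\theta u\cdot z$ over $Z$ for some $\theta$. We fix one such value and call it the *price* of the anchor.

The anchors have distinct values of $u\cdot z$. Under the hypothesis of (iii), there are at most $1+\sum_iU_i/\omega$ such values, which proves (iii). Steps #1 to #3 prove (i), and Steps #4 to #7 prove (ii).

**STEP #1 (an exchange inequality).** Let $z,z'$ be anchors with prices $\theta,\theta'$. Let $y$ be such that $z+y\in Z$ and $z'-y\in Z$. Adding the inequalities

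$$g(z+y)-g(z)\ge\theta\,u\cdot y,\qquad g(z'-y)-g(z')\ge-\theta'\,u\cdot y$$

gives

$$(\theta'-\theta)\,u\cdot y\ \ge\ 2\langle y,\,z'-z-y\rangle.\tag{6}$$

**STEP #2 (similar steps cannot recur often).** Split the anchors into $2^m$ classes according to the parity of $z$. List one class as $z_1,z_2,\dots$ in increasing order of $u\cdot z$, with prices $\theta_1,\theta_2,\dots$. Put

$$y_k=(z_{k+1}-z_k)/2\in\mathbb Z^m,\qquad\sigma_k=u\cdot y_k>0.$$

The midpoint $z_k+y_k=z_{k+1}-y_k$ lies in $Z$, so (6) gives

$$(\theta_{k+1}-\theta_k)\,\sigma_k\ge2\|y_k\|^2.\tag{7}$$

In particular, the prices increase.

The *type* of a nonzero real number $s$ consists of its sign and $\lfloor\log_2|s|\rfloor$. Zero has a type of its own. Group the indices $k$ according to the types of the $m+1$ entries of $(y_k,\sigma_k)$. All members of a group have the same *level* $t=\lfloor\log_2|y_k|_\infty\rfloor$, and $1\le2^t\le N$.

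Consider a group with first index $k$ and last index $l>k$. Each entry of $(y_k,\sigma_k)$ lies between 0 and the corresponding entry of $2(y_l,\sigma_l)$. Hence the coordinates of $z_l+y_k$, and its product with $u$, lie between those of $z_l$ and $z_{l+1}$. So $z_l+y_k\in Z$. Applying (6) with $z=z_l$, $z'=z_{k+1}$ and $y=y_k$ gives

$$(\theta_l-\theta_{k+1})\,\sigma_k\le2\|y_k\|\,\|z_l-(z_{k+1}-y_k)\|\le4m\nu_+2^tN.\tag{8}$$

Every member $j$ of the group with $k<j<l$ has $\sigma_j<2\sigma_k$. By (7),

$$(\theta_{j+1}-\theta_j)\,\sigma_k\ge\|y_j\|^2\ge\nu_-4^t.$$

These price increments add up to at most $\theta_l-\theta_{k+1}$. By (8), there are at most $4m\kappa N2^{-t}$ such members. A group of level $t$ therefore has at most

$$2+4m\kappa N2^{-t}\le5m\kappa N2^{-t}$$

members.

**STEP #3 (there are few groups).** At level $t$, the coordinates of $y_k$ have at most $(2t+3)^m$ combinations of types. We bound the number of types of $\sigma_k$ by Goemans' argument.

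Sort the types of $\sigma_k$ that occur at level $t$, and keep every other one, starting with the first. This gives integer vectors $w_1,\dots,w_p$ with

$$|w_j|_\infty<2^{t+1},\qquad u\cdot w_{j+1}>2\,u\cdot w_j>0,$$

and the number of types is at most $2p$. The $2^p$ subset sums of the $w_j$ have distinct products with $u$, so they are distinct integer vectors. Hence $2^p\le(p2^{t+2}+1)^m$, which gives $p=O_m(t+1)$.

There are thus $O_m((t+1)^{m+1})$ groups of level $t$. Summing over levels and parity classes, the number of anchors is

$$O_m\Big(1+\kappa N\sum_{t\ge0}(t+1)^{m+1}2^{-t}\Big)=O_m(\kappa N).$$

This proves (i).

**STEP #4 (lattice points in a slab).** Put $K=2N+1$ and $\chi_K(s)=\min\{K,\ 1/(2\operatorname{dist}(s,\mathbb Z))\}$. Define

$$E_N(u)=1+\sum_{j=1}^m\ \sum_{h=1}^{K^{m-1}}\frac1h\prod_{i\ne j}\chi_K(hU_i/U_j).$$

We use the Erdős–Turán inequality (Kuipers and Niederreiter, 1974, Chapter 2, Theorem 2.5) in the following form. There is an absolute constant $C_0\ge1$ such that, for any real $\xi_1,\dots,\xi_p$, any arc of $\mathbb R/\mathbb Z$ of length $\ell$ and any integer $H\ge1$, the number of the $\xi_k$ in the arc differs from $p\ell$ by at most

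$$C_0\Big(\frac pH+\sum_{h=1}^H\frac1h\Big|\sum_{k}\exp(2\pi\mathrm ih\xi_k)\Big|\Big).$$

Set $E=C_0E_N(u)$, and write $y_{-j}$ for the vector $y$ without its coordinate $j$. Let $W$ be a product of $m-1$ integer intervals, each with at most $K$ points. For every $j$ and every closed real interval $I$ of length $\ell$, we claim that

$$\Big|\#\{y\in\mathbb Z^m:\ y_{-j}\in W,\ u\cdot y\in I\}-\frac{|W|\,\ell}{U_j}\Big|\le E.\tag{9}$$

To see this, cut $I/U_j$ into half-open unit intervals and a remainder of length less than 1. Each unit interval contributes exactly $|W|$ points. For the remainder, apply the inequality to the $|W|$ numbers $\sum_{i\ne j}y_iU_i/U_j$, with $H=K^{m-1}\ge|W|$. The exponential sum factors into geometric sums, which are bounded by $\chi_K(hU_i/U_j)$. This gives (9).

**STEP #5 (two anchors span a box of small volume).** Let $\rho=\max_iU_i/\min_iU_i$. In Steps #5 and #6, implied constants depend only on $m$, $\kappa$ and $\rho$.

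Let $\delta>0$, and let $z,z'$ be anchors whose products with $u$ lie in $[\alpha+\delta,\alpha'-\delta]$. Suppose that $v=z'-z$ satisfies $|u\cdot v|\le\delta$. Choose $j$ with $|v_j|=|v|_\infty$. We claim that

$$\frac{\delta}{U_j}\prod_{i\ne j}(1+|v_i|)=O(E).\tag{10}$$

Note that $2\delta\le m\rho U_j$. Put $\varepsilon=1/(8m\rho\sqrt{m\kappa})$. If $|v_j|<2/\varepsilon$, then (10) holds because $E\ge1$. So assume that $|v_j|\ge2/\varepsilon$.

For $i\ne j$ with $v_i\ge0$, let

$$W_i=\lfloor v_i/2\rfloor+\{0,1,\dots,\lfloor\varepsilon v_i\rfloor\}.$$

For $v_i<0$, take the negative of the set defined for $|v_i|$. The elements of $W_i$ lie between 0 and $v_i$, and $\frac\varepsilon2(1+|v_i|)\le|W_i|\le K$. With $W=\prod_{i\ne j}W_i$, it suffices to prove that $|W|\delta/U_j\le E$.

Suppose not. By (9), there are integer vectors $y^+,y^-$ with $y^\pm_{-j}\in W$ and

$$0\le u\cdot y^+\le\delta,\qquad-\delta\le u\cdot y^-\le0.$$

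Let $y$ be either of them, and put $w=y-v/2$. We have $|w_i|\le\varepsilon|v_j|+1$ for $i\neq j$, and $|u\cdot w|\le\frac32\delta\le m\rho U_j$. Solving for $w_j$ gives

$$|w|_\infty\le m\rho\,(\varepsilon|v_j|+2)\le2m\rho\varepsilon|v_j|=\frac{|v_j|}{4\sqrt{m\kappa}}.$$

Thus $y_j$ also lies between 0 and $v_j$. Since $|u\cdot y|\le\delta$, both $z+y$ and $z'-y$ belong to $Z$. Moreover $\|w\|\le\|v\|/4$, so

$$\langle y,v-y\rangle=\tfrac14\|v\|^2-\|w\|^2>0.$$

By (6), both $(\theta'-\theta)\,u\cdot y^+$ and $(\theta'-\theta)\,u\cdot y^-$ are strictly positive. This is impossible, because $u\cdot y^-\le0\le u\cdot y^+$. Hence (10) holds.

**STEP #6 (counting the anchors).** The *slack* of an anchor is the distance from $u\cdot z$ to the nearer end of $[\alpha,\alpha']$. Put $\delta_0=U_1K^{1-m}$. By (9), at most $2(1+E)$ anchors have a slack below $\delta_0$.

Group the other anchors by the nearer end and by the number $\delta=2^k\delta_0$ for which the slack lies in $[\delta,2\delta)$. There are $O(\log N)$ groups. Any two anchors of one group satisfy the hypotheses of Step #5.

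Fix an anchor $z$ in a group. For each $z'$ in that group, take $v$ and $j$ as in Step #5. For $i\ne j$, let $T_i$ be the smaller of $N$ and the least power of two that is at least $\max\{1,|v_i|\}$. The box

$$W'=\prod_{i\ne j}\{-T_i,\dots,T_i\}$$

contains $v_{-j}$. Since $2T_i+1\le4(1+|v_i|)$, (10) gives $|W'|\delta/U_j=O(E)$.

By (9) with $I=[-\delta,\delta]$, each pair $(j,W')$ that arises in this way accounts for $O(E)$ vectors $v$. There are $O((\log N)^{m-1})$ such pairs. Summing over the groups, the number of anchors is

$$O\big(E_N(u)\,(\log N)^m\big).\tag{11}$$

**STEP #7 (almost all capacities).** The function $\chi_K$ has period 1, and its integral over a period is $1+\ln K$. For $S>1$, $U_j\in[1,S]$ and $h\ge1$, a change of variable gives

$$\int_1^S\chi_K(hU_i/U_j)\,dU_i\le2S(1+\ln K).$$

Integrating first over the variables $U_i$ with $i\ne j$, we obtain

$$\int_{[1,S]^m}E_N(u)\,du=O_{m,S}\big((\log N)^m\big).$$

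The series $\sum_{k\ge1}k^{-m-2}E_{2^k}(u)$ is therefore integrable on $[1,S]^m$, and so is finite almost everywhere there. It is invariant under scaling of $u$, and countably many scaled cubes cover $(0,\infty)^m$. So it is finite outside a null set that depends only on $m$.

As $E_N(u)$ is nondecreasing in $N$, we have $E_N(u)=O_u((\log N)^{m+2})$ outside that set. Together with (11), this proves (ii). *Q.E.D.*

### Proof of Proposition 4

**STEP #1 (the instances).** Take $P=N$, $U_i=1+\eta_i$ and $L_i=U_i/2$, with $\eta_1=0$. The other $\eta_i$ and the matrix $A$ are as follows.

- For (i): $\eta_2=1/(4N)$, $\eta_i=0$ for $i\ge3$, and $x^TAx=\eta_2^2\big[(u\cdot x)^2+\sum_{i\ge2}x_i^2\big]$.
- For (ii): $\eta_i=\frac14N^{1-i}$ for $i\ge2$, and $x^TAx=(\eta\cdot x)^2$.

These matrices arise from $\lambda=2$ and $\Phi_{ij}=A_{ij}/(U_iU_j)$. In case (i), the map $x\mapsto(u\cdot x,x_2,\dots,x_m)$ and its inverse have entries bounded in absolute value by $5/4$. So the condition number of $A$ is bounded by a function of $m$.

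Let $f(t)=t(1-t)$. Set $c_i(U_it)=3t+f(t)$ for $t\in[0,1]$, and $\overline R_i=(3+\eta_i)/U_i$. These costs are smooth, increasing and strictly concave.

For a feasible configuration, put $t_{ij}=q_{ij}/U_i$, $x_i=\sum_jt_{ij}$ and $s=\eta\cdot x$. Then $0\le s\le1/4$ and $\sum_{i,j}t_{ij}=N-s$. Up to a constant, which we drop, the loss is

$$\sum_{i,j}f(t_{ij})-f(s)+G(x),\tag{12}$$

where $G(x)=\eta_2^2\sum_{i\ge3}x_i^2$ in case (i), and $G=0$ in case (ii).

Proposition 1, applied to the range $[1/2,1]$ and the cost $f$, gives $\sum_{i,j}f(t_{ij})\ge f(1-s)=f(s)$. The loss is thus nonnegative.

**STEP #2 (many optimal configurations).** Consider the nonzero vectors $k=(k_2,\dots,k_m)\in\mathbb Z_+^{m-1}$ with $\sum_ik_i\le N-1$. In case (i), require also that $k_i=0$ for $i\ge3$. There are $N-1$ such vectors in case (i), and $\binom{N+m-2}{m-1}-1$ in case (ii).

Given $k$, build $k_i$ full plants for each good $i\ge2$. For good 1, build $N-1-\sum_ik_i$ full plants and one plant of size

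$$y(k)=1-\sum_{i\ge2}\eta_ik_i\in[3/4,1).$$

This configuration is feasible and has loss zero. The sizes $y(k)$ are distinct; in case (ii), this is the uniqueness of expansions in base $N$.

**STEP #3 (a query reveals few sizes).** On an end node, (12) is a quadratic function of the adjustable coordinates. Its quadratic part in a direction $d$ is at most

$$-(1-|\eta|_2^2-\eta_2^2)\,|d|_2^2,$$

so it is strictly concave. Its minimizers are therefore vertices of the intersection of $B_\tau$ with the resource hyperplane. Unless $B_\tau$ is a point, each such vertex lies on an edge of $B_\tau$, and each edge meets the hyperplane at most once. Hence a node has at most $m2^{m-1}$ minimizers.

Run the method on this instance, and suppose that it makes $p$ queries. Mark the following sizes:

- each point at which $c_1$ is queried;
- the size of the adjustable plant of good 1 in each minimizer of a queried node;
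- each size in $(1/2,1)$ of a plant of good 1 in the output.

The output is optimal, so it has at most one plant of the last kind. Indeed, by strict concavity, two such sizes could be moved apart to lower the cost. At most $1+p\,m2^{m-1}$ sizes are thus marked.

**STEP #4 (every size $y(k)$ is marked).** Suppose that some $y(k)$ is unmarked. Choose a closed interval $I\subset(1/2,1)$ that has $y(k)$ in its interior and contains no marked size. Let $\psi\ge0$ be smooth and supported in $I$, with $\psi(y(k))=1$.

Replace $c_1$ by $c_1-\epsilon\psi$. For small $\epsilon>0$, this cost is still smooth, increasing and strictly concave. The answers to all cost queries are unchanged.

In a queried node, the loss changes only at points where the adjustable plant of good 1 has its size in $I$. These points form a compact set that contains no minimizer. For small $\epsilon$, the optimal values and the minimizers of all queried nodes are therefore unchanged.

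The method then returns the same configuration, whose loss is still zero. But configuration $k$ now has loss $-\epsilon$, which contradicts correctness.

So $1+p\,m2^{m-1}$ is at least the number of vectors $k$ in Step #2. This gives both bounds. *Q.E.D.*
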